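# MMSE Dimension Determines the Shape of the Noise Density

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Gaussian noise, the MMSE dimension of a bounded input equals its Rényi information dimension whenever the former exists. We ask what MMSE dimension retains about a noise that is not Gaussian. All noises are assumed to have finite positive variance. For noises with a density, we show that MMSE dimension, as a functional of the input, determines the noise distribution up to translation and positive scaling. Without assuming a density, the lower and upper MMSE dimensions enclose the information dimension of every bounded input if and only if the noise is Gaussian, possibly with an added atom at its mean. Among noises with a density, only the Gaussian makes MMSE dimension invariant under bi-Lipschitz maps, where invariance is required of bounded inputs for which both limits exist. The proofs rest on the integral over all SNR of the MMSE of a finitely valued input, and they give a converse to the I-MMSE representation of entropy.**

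***Index Terms*—Characterization of distributions, comparison of experiments, entropy, MMSE dimension, non-Gaussian noise, Rényi information dimension, self-similar distributions.**

## I. Introduction

### A. Basic Setup

The fraction of a weak additive noise that an estimator can remove depends on the fine structure of the signal. This paper is about how that fraction depends on the noise.

By a *noise* we mean a real random variable $N$ with $0<\mathsf{var}N<\infty$, independent of the input $X$. Write $\mathsf{mmse}(X|Y)=\inf_\phi\mathbb E[(X-\phi(Y))^2]$ and $\mathsf{mmse}(X,N,\mathsf{snr})=\mathsf{mmse}(X|\sqrt{\mathsf{snr}}X+N)$. With $\epsilon=\mathsf{snr}^{-1/2}$, the normalized error is

$$\mathsf m(X,N,\epsilon)=\frac{\mathsf{snr}\cdot\mathsf{mmse}(X,N,\mathsf{snr})}{\mathsf{var}N}=\frac{\mathsf{mmse}(N|X+\epsilon N)}{\mathsf{var}N}\in[0,1].\tag{1}$$

Wu and Verdú [1] introduced the lower and upper *MMSE dimensions*

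$$\underline{\mathscr D}(X,N)=\liminf_{\epsilon\downarrow0}\mathsf m(X,N,\epsilon),\qquad\overline{\mathscr D}(X,N)=\limsup_{\epsilon\downarrow0}\mathsf m(X,N,\epsilon).\tag{2}$$

When these agree, we write $\mathscr D(X,N)$.

Let $\langle X\rangle_m=\lfloor mX\rfloor/m$, and let $H$ denote Shannon entropy in nats. Rényi's information dimensions $\underline d(X)$ and $\bar d(X)$ are the lower and upper limits of $H(\langle X\rangle_m)/\log m$ [2], written $d(X)$ when they agree. For the standard normal noise $N=N_{\mathsf G}$ and $H(\lfloor X\rfloor)<\infty$, [1, Th. 8] states that

$$\underline{\mathscr D}(X,N)\le\underline d(X)\le\bar d(X)\le\overline{\mathscr D}(X,N).\tag{3}$$

For mixtures of discrete and absolutely continuous inputs, many noises give the same MMSE dimension [1, Sec. IV]. Singular inputs can tell noises apart: (3) fails for binary noise [1, Remark 3] and, numerically, for the Cantor input in uniform noise [1, Sec. V-B]. How much of the noise survives in the limit (2), and for which noises does (3) hold?

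### B. Main Contributions

We show that the whole shape of the noise density survives. Suppose that two noises with densities are not related by an increasing affine map. Then there is a self-similar input whose MMSE dimensions in the two noises exist and differ (Theorem 5). No smoothness or tail condition is needed beyond finite variance.

Theorem 5 also allows one of the two noises to be arbitrary, and this reveals exactly one further ambiguity. A centered noise with a density can be switched off at random without changing the MMSE dimension of any input. Accordingly, (3) holds for all bounded inputs if and only if $N$ has the law of $\alpha BN_{\mathsf G}+\beta$, where $\alpha>0$ and $B$ is an independent $\{0,1\}$-valued variable that is not a.s. zero (Theorem 6).

A dimension is usually expected to be unchanged by bi-Lipschitz maps. Among noises with a density, this property alone singles out the Gaussian (Theorem 7).

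The link between these results is the following functional of a finitely valued input $Z$:

$$H_N(Z)=\frac1{2\,\mathsf{var}N}\int_0^\infty\mathsf{mmse}(Z,N,\mathsf{snr})\,\mathrm d\mathsf{snr}=\int_0^\infty\mathsf m(Z,N,\epsilon)\frac{\mathrm d\epsilon}\epsilon.\tag{4}$$

Guo, Shamai and Verdú [3, Th. 13] showed that

$$H_{N_{\mathsf G}}(Z)=H(Z).\tag{5}$$

We prove that (3) extends to every noise with a density and every bounded input once $H$ is replaced by $H_N$ in Rényi's definition (Theorem 3). Theorems 6 and 7 contain converses to (5). Finally, mixing a centered noise over scales can only increase $H_N$ (Theorem 8). For instance,

$$\mathscr D(X,\text{uniform})\le d(X)\le\mathscr D(X,\text{Laplace})$$

for every bounded $X$ for which the three limits exist.

### C. Connections to the Comparison of Experiments

Let $f$ be the noise density. For a gain $a$ and points $z_1,\dots,z_k$, the translates $f(\cdot-az_i)$ form a statistical experiment, and $H_N$ is its quadratic Bayes risk integrated over $a$. Varying the prior recovers the distribution of the likelihood ratios, that is, Blackwell's standard measure [4], pooled over $a$. Varying the points then recovers the law of a random function $x\mapsto f(y-ax)/f(y)$. Every realization of this function is a rescaled copy of $f$, so the pooling loses only location and scale. The last step reconstructs a function from samples at random points, an idea familiar from the work of Gromov and Vershik [5].

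### D. Related Work

The closest results are those of [1] quoted above. Later work treats absolutely continuous random vectors [6], almost sure limits of the normalized error for discrete and absolutely continuous inputs and their mixtures [7], and a dimension based on the excess error probability in Gaussian noise [8].

Extensions of the I-MMSE relation to other noises, such as [9] and [10], keep the information measure and modify the estimation quantity. Here the quadratic error is kept. The dual problem of recovering the *input* from its Gaussian MMSE curve was raised in [11], and a counterexample is reported in [12]. We know of no earlier result that recovers the noise from MMSE dimension or from (4).

Two of our tools are classical: renewal theory for self-similar objects, as in Lalley [13], and Shannon's derivation of entropy from the grouping rule [14, App. 2].

### E. Organization

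Section II gives the basic properties of $H_N$, and Section III relates it to MMSE dimension. Section IV recovers the noise and characterizes the Gaussian. Section V compares noises, and Section VI concludes. The longer proofs are in the appendices.

## II. The Entropy Attached to a Noise

### A. Definitions

Throughout, $Z$ takes distinct values $z_1,\dots,z_k$ with positive probabilities $p_1,\dots,p_k$. We call (4) the *$N$-entropy* of $Z$.

It is finite. Indeed, let $\gamma$ and $D$ be the smallest and largest distances between the $z_i$. The nearest-neighbor rule gives $\mathsf{mmse}(Z,N,\mathsf{snr})\le D^2\,\mathbb P\{2|N|\ge\gamma\sqrt{\mathsf{snr}}\}$, which is integrable in $\mathsf{snr}$.

An increasing affine map of the input or of the noise only rescales $\epsilon$ in (1). It therefore changes neither (2) nor (4).

For $u\in\mathbb R_+^k$, put $|u|=\sum_iu_i$ and

$$\psi(u)=\min_{c\in\mathbb R}\sum_iu_i(z_i-c)^2=\frac1{|u|}\sum_{i<j}u_iu_j(z_i-z_j)^2,\tag{6}$$

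with $\psi(0)=0$. This function is concave, nondecreasing in each coordinate, and homogeneous of degree one.

### B. Integral Formula

*Theorem 1:* Let $N$ be any noise, and let $f$ be the density of the absolutely continuous part of its law, so that $\int f\le1$. Then

$$H_N(Z)=\frac1{\mathsf{var}N}\int_0^\infty\!\!\int_{\mathbb R}\psi\big(p_1f(y-az_1),\dots,p_kf(y-az_k)\big)\,\mathrm dy\;a\,\mathrm da.\tag{7}$$

*Proof:* Appendix A. ∎

In particular, $H_N(Z)$ is continuous in $(p_1,\dots,p_k)$ on the open simplex, by the monotonicity and homogeneity of $\psi$.

### C. Grouping

The $N$-entropy generally depends on where the atoms are. It obeys the chain rule when the two variables are placed at widely separated scales.

*Theorem 2:* Let $N$ be any noise, and let $(Z,W)$ be finitely valued. Then

$$\lim_{r\downarrow0}H_N(Z+rW)=H_N(Z)+\sum_ip_iH_N(P_{W|Z=z_i}).\tag{8}$$

*Proof:* Appendix B. ∎

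## III. Relationship Between MMSE Dimension and $N$-Entropy

### A. Bounded Inputs

*Theorem 3:* If $N$ has a density and $X$ is bounded, then as $m\to\infty$,

$$H_N(\langle X\rangle_m)=\int_{1/m}^1\mathsf m(X,N,\epsilon)\frac{\mathrm d\epsilon}\epsilon+o(\log m).\tag{9}$$

Consequently,

$$\underline{\mathscr D}(X,N)\le\liminf_{m\to\infty}\frac{H_N(\langle X\rangle_m)}{\log m}\le\limsup_{m\to\infty}\frac{H_N(\langle X\rangle_m)}{\log m}\le\overline{\mathscr D}(X,N).\tag{10}$$

*Proof:* Appendix C. ∎

### B. Self-Similar Inputs

Conversely, $H_N$ can be read off from MMSE dimensions. Let $Z\in[0,1]$ be nonconstant, with smallest value $z_1$, and let $Z_1,Z_2,\dots$ be independent copies of $Z$. For a positive integer $L$, define $\ell(z)=L+\sqrt2\,\mathbf 1_{\{z=z_1\}}$ and

$$X_L=\sum_{n\ge1}Z_n\exp\Big(-\sum_{j<n}\ell(Z_j)\Big)\in[0,2].\tag{11}$$

The irrational offset removes the periodic oscillation found in [1, Th. 16].

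*Theorem 4:* For any noise $N$,

$$\lim_{L\to\infty}L\,\underline{\mathscr D}(X_L,N)=\lim_{L\to\infty}L\,\overline{\mathscr D}(X_L,N)=H_N(Z).\tag{12}$$

If $N$ has a density, then $\mathscr D(X_L,N)$ exists for all sufficiently large $L$.

*Proof:* Appendix B. ∎

Taking $N=N_{\mathsf G}$ and using (3) and (5), we see that $d(X_L)$ exists for large $L$ and that $L\,d(X_L)\to H(Z)$.

### C. Mixed Inputs

We need the following versions of results in [1, Sec. IV], with no regularity conditions on the noise.

*Lemma 1:* Let $N$ be any noise, and let $\epsilon\downarrow0$.

1. If $X$ has a density, then $\mathsf m(X,N,\epsilon)\to1$.
2. If $\mu_1$ and $\mu_2$ are mutually singular probability measures and $0\le\lambda\le1$, then

$$\mathsf m(\lambda\mu_1+(1-\lambda)\mu_2,N,\epsilon)=\lambda\,\mathsf m(\mu_1,N,\epsilon)+(1-\lambda)\,\mathsf m(\mu_2,N,\epsilon)+o(1).\tag{13}$$

*Proof:* Appendix C. ∎

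## IV. Recovering the Noise

### A. Noise With a Density

*Theorem 5:* Let $N_1$ be a noise with a density, and let $N_2$ be any noise. The following are equivalent.

(a) For some $\alpha>0$, some $\beta\in\mathbb R$, and some $\{0,1\}$-valued $B$ independent of $N_1$ with $\mathbb P\{B=1\}>0$,

$$N_2\overset{\mathrm D}=\alpha B\,(N_1-\mathbb EN_1)+\beta.\tag{14}$$

(b) For every input $X$, $\underline{\mathscr D}(X,N_1)=\underline{\mathscr D}(X,N_2)$ and $\overline{\mathscr D}(X,N_1)=\overline{\mathscr D}(X,N_2)$.

(c) For every input $X$ of the form (11) such that $\mathscr D(X,N_1)$ exists, $\underline{\mathscr D}(X,N_2)\le\mathscr D(X,N_1)\le\overline{\mathscr D}(X,N_2)$.

(d) $H_{N_1}(Z)=H_{N_2}(Z)$ for every finitely valued $Z$.

*Proof:* Appendix D. ∎

If $N_2$ also has a density, then $B=1$ a.s. in (14). Thus any two such noises that are not related by an increasing affine map are separated by some $X_L$ for which both MMSE dimensions exist.

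*Remark 1:* Taking $N_2=-N_1$ shows that MMSE dimension detects orientation. If a noise $N$ has a density that is not symmetric about its mean, then $\mathscr D(X,N)\ne\mathscr D(-X,N)$ for some bounded $X$. Hence the sign restriction in [1, Th. 2] cannot be dropped for any such noise.

*Remark 2:* Some hypothesis on $N_1$ is needed. By Theorem 1, $H_N\equiv0$ for every purely singular noise, so (d) holds for any two of them.

### B. Gaussian Noise

*Theorem 6:* For any noise $N$, the following are equivalent.

(a) The inequalities (3) hold for every bounded $X$.

(b) $H_N(Z)=H(Z)$ for every finitely valued $Z$.

(c) The law of $N$ is $q\,\mathcal N(\beta,\alpha^2)+(1-q)\delta_\beta$ for some $q\in(0,1]$, $\alpha>0$ and $\beta\in\mathbb R$.

*Proof:* Applying (a) to $X_L$ and using Theorem 4 gives (b). By (5) and Theorem 5 with $N_1=N_{\mathsf G}$, (b) implies (c). Under (c), Theorem 5(b) reduces (a) to the Gaussian case of (3). ∎

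For a non-Gaussian density, no other function of $d(X)$ can take the place of $d(X)$.

*Corollary 1:* Let $N$ be a non-Gaussian noise with a density, and let $0<\delta<1$. The values of $\mathscr D(X,N)$ attained by bounded inputs with $d(X)=\delta$ include an interval of positive length.

*Proof:* By Theorems 4 and 6, there is an $X_L$ with $0<d(X_L)<1$ and $\mathscr D(X_L,N)\ne d(X_L)$. Mix its law with a point mass and a uniform distribution, using disjoint supports. Apply Lemma 1 to both $N$ and $N_{\mathsf G}$, and use (3). The resulting pairs $(d(X),\mathscr D(X,N))$ fill the nondegenerate triangle with vertices $(0,0)$, $(1,1)$ and $(d(X_L),\mathscr D(X_L,N))$. ∎

### C. Bi-Lipschitz Invariance

The next characterization makes no reference to Shannon entropy.

*Theorem 7:* For a noise $N$ with a density, the following are equivalent.

(a) $N$ is Gaussian.

(b) $\mathscr D(\phi(X),N)=\mathscr D(X,N)$ for every bounded $X$ and every increasing bi-Lipschitz $\phi:\mathbb R\to\mathbb R$ such that both sides exist.

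(c) $H_N(\phi(Z))=H_N(Z)$ for every finitely valued $Z$ and every strictly increasing $\phi$.

*Proof:* Assume (a). By (3), the two sides in (b) are $d(\phi(X))$ and $d(X)$. These agree because each of $\langle X\rangle_m$ and $\langle\phi(X)\rangle_m$ determines the other up to a bounded number of possibilities.

Assume (b). By affine invariance, we may suppose that $Z$ is nonconstant and that $Z$ and $\phi(Z)$ lie in $[0,1]$. Build $X_L$ from the digits $Z_n$ and $\tilde X_L$ from the digits $\phi(Z_n)$. The contraction ratios are the same in both.

Suppose that two digit sequences first differ at position $n$, where their digits are $z<z'$. The corresponding values of $X_L$ differ by $\sigma(z'-z+\eta)$, and those of $\tilde X_L$ differ by $\sigma(\phi(z')-\phi(z)+\tilde\eta)$. Here $\sigma$ is the product of the first $n-1$ ratios, and $|\eta|,|\tilde\eta|\le2\mathrm e^{-L}$. For large $L$, the map $X_L\mapsto\tilde X_L$ is therefore increasing and bi-Lipschitz on the compact support of $X_L$. Extend it linearly across the gaps, and with slope one outside. Then (b) and Theorem 4 give (c).

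Assume (c). All uniform distributions on $n$ points have the same $N$-entropy, which we denote by $A(n)$. Let $p_i=n_i/n$ with integers $n_i$, and let $W$ be uniform on $n_i$ points given $Z=z_i$. For small $r$, $Z+rW$ is uniform on $n$ points, so Theorem 2 gives

$$A(n)=H_N(Z)+\sum_ip_iA(n_i).\tag{15}$$

Taking $Z$ uniform shows that $A(n^j)=jA(n)$. Theorem 3 and Lemma 1, applied to $X$ uniform on $[0,1)$, show that $A(n)/\log n\to1$. Hence $A(n)=\log n$.

Now (15) gives $H_N(Z)=H(Z)$ for rational probabilities, and continuity extends this to all probabilities. Since $N$ has no atom, Theorem 6 gives (a). ∎

## V. Comparison of Noises

### A. Scale Mixtures

*Theorem 8:* Let $N$ be a zero-mean noise with a density. Let $R>0$ be independent of $N$ and of the input, with $\mathbb E[R^2]<\infty$. Then for every finitely valued $Z$,

$$H_N(Z)\le H_{RN}(Z).\tag{16}$$

Consequently, $\mathscr D(X,N)\le\mathscr D(X,RN)$ for every bounded $X$ for which both sides exist. Unless $R$ is constant, this inequality is strict for some $X$ of the form (11).

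*Proof:* Revealing $R$ gives $\mathsf{mmse}(Z,RN,\mathsf{snr})\ge\mathbb E[\mathsf{mmse}(Z,N,\mathsf{snr}/R^2)]$. Integrating over $\mathsf{snr}$ and using $\mathsf{var}(RN)=\mathbb E[R^2]\,\mathsf{var}N$ gives (16). The comparison of dimensions follows from (10).

If equality holds in (16) for all $Z$, then $RN\overset{\mathrm D}=\alpha N$ by Theorem 5. Comparing first absolute moments and second moments gives $\mathbb ER=\alpha$ and $\mathbb E[R^2]=\alpha^2$, so $R$ is constant. Otherwise, Theorem 4 supplies the required input. ∎

By Khinchine's theorem [15, Sec. V.9], every symmetric unimodal density, including the Gaussian, is a scale mixture of the uniform density on $[-1,1]$. The Laplace, logistic and Student densities are scale mixtures of the Gaussian [16]. Thus (5), (10) and (16) give the following result.

*Corollary 2:* Let $U$ be uniform noise, and let $N$ be a scale mixture of zero-mean Gaussians with finite variance. For every bounded $X$,

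$$\underline{\mathscr D}(X,U)\le\underline d(X)\le\bar d(X)\le\overline{\mathscr D}(X,N).\tag{17}$$

The first inequality accounts for the direction of the discrepancy seen numerically in [1, Sec. V-B].

### B. Size of the Discrepancy

*Example 1 (Binary Digits):* Let $Z\in\{0,1\}$ with $\mathbb P\{Z=1\}=p\le\frac12$, and write $\bar p=1-p$. Then (7) becomes

$$H_N(Z)=\frac1{\mathsf{var}N}\iint_{x<y}(y-x)\frac{p\bar p\,f(x)f(y)}{pf(x)+\bar pf(y)}\,\mathrm dx\,\mathrm dy.\tag{18}$$

For uniform noise this equals $2p\bar p$. For the Laplace density $\frac12\mathrm e^{-|x|}$, restricting the integral to $-1\le x\le0\le y\le\log\frac1p$ gives $H_N(Z)\ge\frac p{16\mathrm e}\log^2\frac1p$.

Since $H(Z)\sim p\log\frac1p$ as $p\downarrow0$, Theorem 4 shows that $\mathscr D(X,N)/d(X)$ can be arbitrarily small in uniform noise and arbitrarily large in Laplace noise.

## VI. Conclusion

Although MMSE dimension is a limit in which the noise vanishes, self-similar inputs expose the entire shape of a finite-variance noise density. Agreement with information dimension on all bounded inputs is special to Gaussian noise, apart from a possible atom at the mean.

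Our results do not say when two noises, neither of which has a density, give the same MMSE dimensions. It would also be interesting to know whether digits with a bounded number of values suffice in Theorem 5.

## Appendix A: Proof of Theorem 1

Let $\rho(a)$ denote the inner integral in (7). Let $\nu$ be the singular part of the law of $N$, carried by a Lebesgue-null Borel set $S$. By Fubini's theorem, $\int\nu(S+b)\,\mathrm db=0$. Hence for almost every $a>0$, we have $\nu(S+a(z_j-z_i))=0$ for all $i\ne j$.

Fix such an $a$. Almost surely, the following two statements hold.

- If $N\in S$, then $aZ+N$ belongs to $S+az_j$ exactly when $z_j=Z$.
- If $N\notin S$, then $aZ+N$ belongs to none of the null sets $S+az_j$.

So $Z$ is recovered without error on the union of these sets. Minimizing pointwise outside it and using (6) gives $\mathsf{mmse}(Z,N,a^2)=\rho(a)$. Substituting $\mathsf{snr}=a^2$ in (4) proves (7). ∎

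## Appendix B: Proof of Theorems 2 and 4

### A. Clustered Inputs

Assume without loss of generality that $\mathsf{var}N=1$, $Z\in[0,1]$ and $k\ge2$. Let $\gamma$ be the smallest distance between the $z_i$. Let $V$ be jointly distributed with $Z$, with $0\le V\le r\le\gamma/4$. Put $X=Z+V$, $Y_t=\mathrm e^tX+N$, and

$$\theta(t)=\mathrm e^{2t}\big[\mathsf{mmse}(X|Y_t)-\mathsf{mmse}(X|Y_t,Z)\big],\qquad t\in\mathbb R.\tag{19}$$

Denote the lower and upper semicontinuous envelopes of $\theta$ by $\theta_*$ and $\theta^*$.

*Lemma 2:* We have

$$0\le\theta(t)\le2\mathrm e^{2t}\,\mathbb P\{|N|\ge\gamma\mathrm e^t/4\}.\tag{20}$$

The suprema of the right side over the intervals $[n,n+1]$, $n\in\mathbb Z$, are summable. Along any sequence of such $V$ with $r\to0$,

$$\int\theta_*\to H_N(Z)\qquad\text{and}\qquad\int\theta^*\to H_N(Z).\tag{21}$$

*Proof:* Let $\pi_i=\mathbb P\{Z=z_i|Y_t\}$ and $x_i=\mathbb E[X|Y_t,Z=z_i]\in[z_i,z_i+r]$. By the law of total variance, the bracket in (19) equals $\mathbb E\sum_{i<j}\pi_i\pi_j(x_i-x_j)^2$. With $b(t)=\mathrm e^{2t}\mathsf{mmse}(Z|Y_t)$, it follows that

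$$(1-r/\gamma)^2\,b(t)\le\theta(t)\le(1+r/\gamma)^2\,b(t).\tag{22}$$

The nearest-neighbor rule recovers $Z$ whenever $|N|<\gamma\mathrm e^t/4$, which gives (20). Summability follows from $\mathbb E[N^2]<\infty$.

For the upper estimate, note that $\mathsf{mmse}(Z|Y_t)$ is the infimum of $\mathbb E[(Z-\phi(Y_t))^2]$ over continuous $\phi:\mathbb R\to[0,1]$. Hence $b$ is upper semicontinuous, and $\limsup_{r\to0}b(t)\le\mathsf m(Z,N,\mathrm e^{-t})$ for every $t$. By (20), (22) and the reverse Fatou lemma, $\limsup\int\theta^*\le H_N(Z)$.

For the lower estimate, keep only the absolutely continuous part of the noise. This gives

$$b(t)\ge\mathrm e^{2t}\inf_{0\le\phi\le1}\sum_ip_i\int(z_i-\phi(y))^2\;\mathbb E\big[f(y-\mathrm e^t(z_i+V))\,\big|\,Z=z_i\big]\,\mathrm dy.$$

Translation is continuous in $L^1$. The right side is therefore continuous in $t$, and it tends to $\mathrm e^{2t}\rho(\mathrm e^t)$ as $r\to0$, with $\rho$ as in Appendix A. By (22), Fatou's lemma and (7), $\liminf\int\theta_*\ge H_N(Z)$. ∎

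### B. Proof of Theorem 2

The case of constant $Z$ is trivial. Otherwise, normalize $Z$ and $W$ to lie in $[0,1]$, and take $V=rW$. Then

$$\mathsf m(X,N,\mathrm e^{-t})=\theta(t)+\sum_ip_i\,\mathsf m(P_{V|Z=z_i},N,\mathrm e^{-t}).$$

Integrate over $t$, and use (21) and the scale invariance of $H_N$. ∎

### C. Proof of Theorem 4

We use the key renewal theorem in the following form [15, Ch. XI]. Let $S_0=0,S_1,S_2,\dots$ be a random walk whose steps are positive, have finite mean $\lambda$, and are not supported on any lattice $c\mathbb Z$. Let $h:\mathbb R\to\mathbb R$ be a.e. continuous, with $\sum_{n\in\mathbb Z}\sup_{[n,n+1]}|h|<\infty$. Then $\sum_{n\ge0}\mathbb E[h(t-S_n)]\to\lambda^{-1}\int h$ as $t\to\infty$.

By (11), $X_L=Z_1+V$ with $V=\mathrm e^{-\ell(Z_1)}X'$, where $X'$ is a copy of $X_L$ independent of $Z_1$. Lemma 2 applies with $r=2\mathrm e^{-L}$ once $L$ is large. Put $u(t)=\mathsf m(X_L,N,\mathrm e^{-t})$. Conditioning on $Z_1$ in (19) gives

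$$u(t)=\theta(t)+\mathbb E[u(t-\ell(Z))].\tag{23}$$

Since $u(t)\le\mathrm e^{2t}$, iterating (23) yields $u(t)=\sum_{n\ge0}\mathbb E[\theta(t-S_n)]$, where $S_n=\sum_{j\le n}\ell(Z_j)$. The steps take the incommensurable values $L$ and $L+\sqrt2$, and their mean is $\lambda=L+O(1)$.

Apply the renewal theorem to the upper and lower step approximations of $\theta$ on dyadic grids. As the mesh tends to zero, these converge a.e. to $\theta^*$ and $\theta_*$, and they are dominated because of (20). Therefore

$$\frac1\lambda\int\theta_*\le\underline{\mathscr D}(X_L,N)\le\overline{\mathscr D}(X_L,N)\le\frac1\lambda\int\theta^*.\tag{24}$$

Together with (21), this proves (12).

If $N$ has a density, the law of $(X_L,\mathrm e^tX_L+N)$ is continuous in $t$ in total variation. Since $X_L$ is bounded, $u$ is continuous, and by (23) so is $\theta$. The two ends of (24) then coincide. ∎

## Appendix C: Proof of Lemma 1 and Theorem 3

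Assume that $\mathsf{var}N=1$. Let $c_K$ denote clipping to $[-K,K]$, and let $\eta_K=\|N-c_K(N)\|_2$, which vanishes as $K\to\infty$. We use two elementary bounds:

$$\Big|\sqrt{\mathsf{mmse}(A|Y)}-\sqrt{\mathsf{mmse}(A'|Y)}\Big|\le\|A-A'\|_2,\tag{25}$$

$$|\mathsf{mmse}(A|Y)-\mathsf{mmse}(A'|Y')|\le4K^2\,d_{\mathrm{TV}}(P_{AY},P_{A'Y'})\quad\text{if }|A|,|A'|\le K,\tag{26}$$

where

- (25): by the triangle inequality;
- (26): because estimators can be restricted to $[-K,K]$, so that the loss lies in $[0,4K^2]$.

### A. Proof of Lemma 1

If $X$ has a density, then $(N,X+\epsilon N)$ converges in total variation to the independent pair $(N,X)$, by continuity of translation in $L^1$. By (26), $\mathsf{mmse}(c_K(N)|X+\epsilon N)\to\mathsf{var}\,c_K(N)$. Use (25) and let $K\to\infty$.

For the second claim, let $J$ be the label of the mixture component, and let $Y=X+\epsilon N$. The weighted sum in (13) is $\mathsf{mmse}(N|Y,J)$.

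Given $\delta>0$, choose disjoint compact sets carrying mass at least $1-\delta$ under $\mu_1$ and $\mu_2$, respectively. Let $\hat J(Y)$ indicate which set is nearer to $Y$. Then $\mathbb P\{\hat J\ne J\}\le\delta+o(1)$. Applying (26) to the observations $(Y,\hat J)$ and $(Y,J)$, and letting $\delta\to0$, gives

$$\mathsf{mmse}(c_K(N)|Y)-\mathsf{mmse}(c_K(N)|Y,J)\to0.$$

Again use (25) and let $K\to\infty$. ∎

### B. Proof of Theorem 3

Write $Z=\langle X\rangle_m$. Its values lie in an interval of some length $D\ge1$ that does not depend on $m$. We split the last integral in (4) into three ranges.

*1) $\epsilon>1$:* Since $\mathsf m(Z,N,\epsilon)\le D^2/\epsilon^2$, this range contributes $O(1)$.

*2) $\epsilon<1/m$:* The nearest-neighbor rule makes no error if $\epsilon|N|<1/(2m)$. Otherwise its error is at most $\min\{2\epsilon|N|,D\}$. By Fubini's theorem, this range contributes at most

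$$4\,\mathbb E\Big[N^2\min\big\{\log^+(2|N|),\ \log(mD)+\tfrac12\big\}\Big],$$

which is $o(\log m)$ by dominated convergence.

*3) $1/m\le\epsilon\le1$:* Put $\delta=1/(m\epsilon)$ and $V=(X-Z)/\epsilon\in[0,\delta]$, so that $X+\epsilon N=Z+\epsilon(N+V)$. Conditioning on $X$ shows that the total variation distance between $(Z,N+V)$ and $(Z,N)$ is at most

$$\tau(\delta)=\tfrac12\sup_{|v|\le\delta}\|f(\cdot-v)-f\|_1,$$

which vanishes as $\delta\to0$. Also, $\|c_K(N+V)-N\|_2\le\delta+\eta_K$. Thus (25) and (26) give, for every $K$,

$$\Big|\sqrt{\mathsf m(X,N,\epsilon)}-\sqrt{\mathsf m(Z,N,\epsilon)}\Big|\le\delta+2\eta_K+2K\sqrt{\tau(\delta)}.\tag{27}$$

Hence $|\mathsf m(X,N,\epsilon)-\mathsf m(Z,N,\epsilon)|\le\omega(\delta)$ for a function $\omega\le1$ that depends only on $N$ and vanishes as $\delta\to0$. Replacing $Z$ by $X$ in this range therefore costs at most $\int_{1/m}^1\omega(\delta)\,\mathrm d\delta/\delta=o(\log m)$.

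This proves (9), and (10) follows by averaging. ∎

## Appendix D: Proof of Theorem 5

### A. Outline

Normalize so that $\mathbb EN_1=0$ and $\mathsf{var}N_1=1$. Clearly (b) implies (c). By Theorem 4 and the affine invariance of $H_N$, (c) implies (d).

We show in Part B that (a) implies (b). The implication from (d) to (a) takes three steps:

1. Quadratic Bayes risks determine the distribution of likelihood ratios (Part C).
2. These distributions determine the absolutely continuous part of $N_2$ up to an increasing affine map and a constant factor (Part D).
3. The variance leaves room only for an atom at the mean (Part E).

### B. Switching the Noise Off

By affine invariance, take $N_2=BN_1$. Put $q=\mathbb P\{B=1\}$, so that $\mathsf{var}N_2=q$.

Suppose first that $X$ is carried by a Lebesgue-null set $S$. Since $X+\epsilon N_1$ has a density, almost surely $X+\epsilon N_2\in S$ if and only if $B=0$. The observation thus reveals $B$, and

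$$\mathsf{mmse}(N_2|X+\epsilon N_2)=q\,\mathsf{mmse}(N_1|X+\epsilon N_1).$$

Hence $\mathsf m(X,N_2,\epsilon)=\mathsf m(X,N_1,\epsilon)$. If instead $X$ has a density, both functions tend to one by Lemma 1. Applying (13) to the Lebesgue decomposition of an arbitrary input shows that the two functions differ by $o(1)$. This proves (b).

### C. From Bayes Risks to Likelihood Ratios

Fix distinct points $z_1,\dots,z_k$ with $k\ge2$. Let $\Delta$ be the probability simplex, and let $\Delta'$ be $\Delta$ without its vertices. Write $p\circ u$ for the coordinatewise product. We need the following identification lemma for measures that may be infinite, so we include a proof.

*Lemma 3:* Let $\Lambda_1$ and $\Lambda_2$ be Borel measures on $\Delta'$ with $\int\psi\,\mathrm d\Lambda_j<\infty$. If

$$\int\psi(p\circ w)\,\Lambda_1(\mathrm dw)=\int\psi(p\circ w)\,\Lambda_2(\mathrm dw)\qquad\text{for all }p\in(0,\infty)^k,\tag{28}$$

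then $\Lambda_1=\Lambda_2$.

*Proof:* Write $\Lambda=\Lambda_1-\Lambda_2$, which acts on functions bounded by a multiple of $\psi$. Note that $\psi(p\circ w)\le\|p\|_\infty\psi(w)$.

For $u\ne0$, let $\bar z=\sum_iu_iz_i/|u|$ and $v=(u_i(z_i-\bar z))_{i\le k}$. For $h\in\mathbb R^k$ and $|s|\,\|h\|_\infty<1$, expanding the variance about $\bar z$ gives

$$\psi(u+s\,h\circ u)=\psi(u)+s\sum_ih_iu_i(z_i-\bar z)^2-\frac{s^2\langle h,v\rangle^2}{|u|+s\langle h,u\rangle}.\tag{29}$$

For $n\ge2$, the coefficient of $s^n$ is, up to sign,

$$\kappa_n(u)=\frac{\langle h,v\rangle^2\langle h,u\rangle^{n-2}}{|u|^{n-1}}.$$

By the Cauchy–Schwarz inequality, $|\kappa_n|\le\|h\|_\infty^n\psi$. We may therefore put $u=p\circ w$ in (29) and integrate term by term. By (28), $\int\kappa_n(p\circ w)\,\Lambda(\mathrm dw)=0$.

Extend each polynomial $g$ on $\Delta$ to $\mathbb R_+^k$ by homogeneity of degree one, and define

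$$\mathcal Lg(u)=\sum_{i,j}z_iz_ju_iu_j\,\partial_i\partial_jg(u).$$

The Hessian of $g$ at $u$ annihilates $u$, and $z\circ u=v+\bar zu$. Hence $\mathcal Lg(u)$ is the second derivative of $g$ in the direction $v$. Since $\sum_iv_i=0$, the function $g(u)=\langle h,u\rangle^n/|u|^{n-1}$ satisfies $\mathcal Lg=n(n-1)\kappa_n$. Functions of this form, with $n\ge2$, span the polynomials on $\Delta$. Thus every polynomial $g$ satisfies

$$|\mathcal Lg|\le C_g\psi\qquad\text{and}\qquad\int\mathcal Lg(p\circ w)\,\Lambda(\mathrm dw)=0\quad\text{for all }p\in(0,\infty)^k.\tag{30}$$

We now let an auxiliary Gaussian observation choose the prior. Let $(W_s)$ be a standard Brownian motion, and let $\Gamma_s=(\exp(z_iW_s-z_i^2s/2))_{i\le k}$. By Itô's formula,

$$\mathbb E[g(\Gamma_s\circ w)]-g(w)=\frac12\int_0^s\mathbb E[\mathcal Lg(\Gamma_\sigma\circ w)]\,\mathrm d\sigma.\tag{31}$$

The coordinates of $\Gamma_s$ are the likelihood ratios of the observation $sZ+W_s$ with respect to pure noise. So $\mathbb E[\psi(\Gamma_s\circ w)]$ is the MMSE of estimating $Z$, with prior $w$, in Gaussian noise at $\mathsf{snr}=s$. In particular,

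$$\mathbb E[\psi(\Gamma_s\circ w)]\le\min\{\psi(w),1/s\}.\tag{32}$$

On $\Delta$, $\psi$ is itself a polynomial. Take $g=\psi P$, where $P$ is any polynomial, and integrate (31) against $\Lambda$. By (30), (32) and Fubini's theorem, the right side integrates to zero. Therefore

$$\int g\,\mathrm d\Lambda=\int\mathbb E[g(\Gamma_s\circ w)]\,\Lambda(\mathrm dw).$$

As $s\to\infty$, the last integral vanishes by (32) and dominated convergence. So the finite measures $\psi\Lambda_1$ and $\psi\Lambda_2$ on the compact set $\Delta$ have the same moments, and they coincide. Since $\psi>0$ on $\Delta'$, the lemma follows. ∎

### D. From Likelihood Ratios to the Density

Assume (d), and normalize so that $\mathsf{var}N_2=1$. Let $f_j$ be a finite Borel version of the density of the absolutely continuous part of the law of $N_j$. For distinct points $z_1,\dots,z_k$, put

$$F_j(y,a)=\big(f_j(y-az_1),\dots,f_j(y-az_k)\big).$$

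Let $\Lambda_j$ be the image of the measure $|F_j|\,a\,\mathrm da\,\mathrm dy$ under the map $F_j/|F_j|$, restricted to $\Delta'$. By Theorem 1, $H_{N_j}(Z)=\int\psi(p\circ w)\,\Lambda_j(\mathrm dw)$, and this is finite. By homogeneity, (d) implies (28), so $\Lambda_1=\Lambda_2$. Consequently,

$$\iint G(F_1)\,a\,\mathrm da\,\mathrm dy=\iint G(F_2)\,a\,\mathrm da\,\mathrm dy\tag{33}$$

for every nonnegative Borel function $G$ that is homogeneous of degree one and vanishes on the coordinate axes.

Take $z_1=0$ and $z_2=1$, and define

$$Q_j(\mathrm dy,\mathrm da)=\min\{f_j(y),f_j(y-a)\}\,a\,\mathrm da\,\mathrm dy.$$

These measures are finite, because $\min\{u_1,u_2\}\le2u_1u_2/(u_1+u_2)$ and the $N_j$-entropy of a binary input is finite. By (33), they have the same total mass. This mass is positive because $f_1$ is a probability density. In particular, $q:=\int f_2>0$.

Normalize $Q_j$ to a probability measure, draw $(y,a)$ from it, and consider the random function

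$$\xi_j(x)=\frac{f_j(y-ax)}{f_j(y)},\qquad x\in\mathbb R.\tag{34}$$

In (33), take $G(u)=\min\{u_1,u_2\}\,\mathbf 1_E(u/u_1)$ for Borel sets $E$, with $G(u)=0$ when $u_1=0$. This shows that $\xi_1$ and $\xi_2$ have the same finite-dimensional distributions.

Let $T_1,T_2,\dots$ be i.i.d. with the standard normal density $\varphi$, independent of $(y,a)$. The sequence $(T_l,\xi_j(T_l))_{l\ge1}$ has the same law for $j=1$ and $j=2$. By the strong law of large numbers, applied conditionally on $(y,a)$,

$$\int\chi(x)\,\xi_j(x)\,\mathrm dx=\lim_{n\to\infty}\frac1n\sum_{l=1}^n\frac{\chi(T_l)\,\xi_j(T_l)}{\varphi(T_l)}\quad\text{a.s.},\tag{35}$$

simultaneously for $\chi(x)=1$, $x$, $x^2$ and $\mathbf 1_{\{x\le r\}}$ with $r\in\mathbb Q$. The joint law of these integrals is therefore the same for $j=1$ and $j=2$.

These integrals measurably determine the probability distribution with density $\xi_j/\int\xi_j$, and also its standardization to zero mean and unit variance. Let $\tilde N_j$ have density $f_j/\int f_j$. By (34), the distribution in question is that of $(y-\tilde N_j)/a$. Since $a>0$, its standardization is that of $-\tilde N_j$, whatever the value of $(y,a)$.

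Two constants with the same law are equal, so $\tilde N_1$ and $\tilde N_2$ have the same standardization. Hence, for some $\alpha>0$ and $\beta\in\mathbb R$,

$$f_2(x)=\frac q\alpha\,f_1\Big(\frac{x-\beta}\alpha\Big)\quad\text{a.e.}\tag{36}$$

### E. The Singular Part

Substituting (36) in (7) gives $H_{N_2}=q\alpha^2H_{N_1}$. Since $H_{N_1}$ is positive on binary inputs, (d) forces $q\alpha^2=1$.

Let $\nu$ be the singular part of the law of $N_2$, and let $\mu=\mathbb EN_2$. Then

$$1=\mathsf{var}N_2=q\alpha^2+q(\beta-\mu)^2+\int(x-\mu)^2\,\nu(\mathrm dx).\tag{37}$$

The last two terms must vanish. Thus $\mu=\beta$ and $\nu=(1-q)\delta_\beta$, which is (14). ∎
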